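# Learning Correlated Equilibrium on a Single Trajectory: Polynomial Sample Complexity in Discounted Stochastic Games with Shared Coins

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Markov Decision Process, Model-based Interval Estimation (MBIE) acts near-optimally on all but polynomially many steps of one infinite run. We prove a corresponding guarantee for every finite general-sum discounted stochastic game. The players run the same algorithm, and each sees only the state, its own actions and rewards, and shared random coins. With high probability, on all but $\tilde O(S^3A^2/(\epsilon^4(1-\gamma)^8))$ steps, the learning algorithms themselves form an $\epsilon$-correlated equilibrium of the game that remains. Here $S$ is the number of states and $A$ is the largest number of actions of a single player. The number of players enters only through logarithms. No resets or reachability assumptions are needed, and each step takes polynomial time. A second parameter setting gives a polynomial bound for all $\epsilon$ at once. Small average loss for every player follows.

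## 1. Introduction

Strehl and Littman (2005) proved that MBIE, placed in any finite discounted Markov Decision Process (MDP) and never reset, is near-optimal on all but polynomially many timesteps. They also showed that a guarantee of this kind controls the rewards actually collected, through a metric they called average loss. Both results judge the learner itself, regarded as one long non-stationary policy.

This paper asks the same of several learners that share an environment and have different rewards. Each learner is then part of the others' environment, so it must be near-optimal against the other *learning algorithms*, including their reactions to what it does.

The single-agent method, which is to estimate a model and follow a stationary solution of it, meets two obstacles. The model has a row for each joint action, and there are exponentially many of these. Moreover, computing a stationary approximate equilibrium is PPAD-hard, even for known two-player turn-based games with constant discount and accuracy (Daskalakis et al., 2023; see also Jin, Muthukumar & Sidford, 2023). Backward induction is tractable, but its plans are finite, and a player who knows that a plan is about to be replaced may profit by leaving it. Replanning on a fixed schedule can therefore cause mistakes forever.

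We give an algorithm, Nested Interval Estimation (NIE), that avoids these obstacles. Suppose all players run it and share random coins. Then, with high probability, the total number of steps from which their play fails to be an $\epsilon$-correlated equilibrium is polynomial (Proposition 2). In turn-based games the equilibrium is a Nash equilibrium of the game with public coins. With other parameters, the incentive to deviate tends to zero along the trajectory (Proposition 3). To our knowledge, no polynomial-time algorithm was known to have such a guarantee in all general-sum games, even with two players and a central controller.

Section 3 reviews earlier notions of learning in games and defines ours, and Section 4 relates it to average loss. The remaining sections describe and analyze NIE.

## 2. Notation

A stochastic game has $m$ players, a set $\mathcal S$ of $S$ states, and a discount factor $0\le\gamma<1$. We write $H=1/(1-\gamma)$. In each state, each player has between $1$ and $A$ actions. When the joint action $a_t=(a_{i,t})_{i\le m}$ is taken in state $s_t$, the rewards $(r_{i,t})_{i\le m}\in[0,1]^m$ and the next state are drawn from an unknown distribution that depends only on $(s_t,a_t)$. The game is *turn-based* if in each state at most one player has more than one action.

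Player $i$ knows $\mathcal S$, $A$, $\gamma$, its own action sets, and $m$ (an upper bound suffices). It observes the states, its own actions and its own rewards. On each step it may use fresh private coins and fresh *public coins*, which are common to all players. The players do not communicate.

The history $c_t$ consists of everything that has happened, to all players, up to the arrival in $s_t$. It includes past coins but not those of step $t$. We write $\mathbb E_t$ for expectation given $c_t$. The value of the learning algorithms to player $i$ is
$$V_i(c_t)=\mathbb E_t\sum_{j\ge0}\gamma^jr_{i,t+j}\in[0,H].$$

## 3. Performance Metrics

Early work on learning in stochastic games sought convergence to a stationary equilibrium (Littman, 1994; Hu & Wellman, 2003). Positive results require structure, such as zero-sum rewards or symmetry (Ozdaglar et al., 2021; Yongacoglu et al., 2021). Brafman and Tennenholtz (2002) gave polynomial bounds for zero-sum games, and Etesami (2026) treats online learning when the players control independent chains. Zehfroosh and Tanner (2023) formulated a PAC criterion for general-sum games. Their algorithm keeps tables over joint actions and solves stage games for Nash equilibria.

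A second line of work assumes resets and judges a policy that is output after learning. V-learning finds a correlated equilibrium without paying for the joint action space (Jin et al., 2021; Song et al., 2022). Daskalakis et al. (2023) find a non-stationary Markov coarse correlated equilibrium. These are the closest earlier results. They concern play from an initial state, and the behavior during learning need not be in equilibrium. Erez et al. (2023) do judge that behavior, by regret over episodes against Markov deviations.

Kakade (2003) dispensed with both resets and output policies in MDPs, by counting the steps on which the learner is not near-optimal. We carry this metric over to games. The demand that learning algorithms themselves be in equilibrium goes back to Brafman and Tennenholtz (2004).

**Definition 1** *In a **deviation** by player $i$ from $c_t$, on each step $u\ge t$ the player sees $c_u$ and the action its own algorithm proposes, and substitutes any action it likes. All the algorithms keep running on the resulting states and rewards. Let $V_i^*(c_t)$ be the supremum of the player's expected discounted return over deviations. The **gap** at time $t$ is*
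$$\mathrm{gap}_t=\max_i\,\big(V_i^*(c_t)-V_i(c_t)\big).$$
*The **sample complexity of exploration** at accuracy $\epsilon$ is the number of timesteps $t$ with $\mathrm{gap}_t>\epsilon$.*

Thus $\mathrm{gap}_t\le\epsilon$ says that play from $c_t$ onward is an $\epsilon$-correlated equilibrium. The deviator knows the game and the other players' memories, and it may try to manipulate what they learn. For $m=1$ we have $V_1^*(c_t)=V^*(s_t)$, and the definition is Kakade's.

As usual for correlated equilibria, the deviator learns about the current step's coins only through its proposed action. In turn-based games our results also hold when it sees those coins, so the equilibrium is then a Nash equilibrium of the game with public coins.

Some source of correlation is necessary. Without public coins, take one state and $\gamma=0$. Then $\mathrm{gap}_t\le\epsilon$ makes the mixed actions of step $t$ an $\epsilon$-Nash equilibrium. Given a sample complexity bound $N$, one could find such an equilibrium by simulating $10N$ steps and choosing one at random. For a small constant $\epsilon$, this task takes $2^{\Omega(m)}$ payoff queries (Rubinstein, 2016).

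The metric of Strehl and Littman (2005) extends in the same way.

**Definition 2** *The **average loss** of player $i$ on a run of $T$ steps is*
$$l_i=\frac1T\sum_{t=1}^T\Big(V_i^*(c_t)-\sum_{j=t}^T\gamma^{j-t}r_{i,j}\Big).$$

## 4. From Sample Complexity to Average Loss

The martingale argument of Strehl and Littman applies to games, so it will be enough to bound sample complexity.

**Proposition 1** *Suppose the sample complexity at accuracy $\epsilon$ is at most $N$ with probability at least $1-\delta$. Then for each $T$, with probability at least $1-2\delta$, every player has*
$$l_i\le\epsilon+\frac{HN+H^2}{T}+H^2\sqrt{\frac{\ln(m/\delta)}{2T}}.$$

**Proof:** Let $Y_j=V_i(c_j)-r_{i,j}-\gamma V_i(c_{j+1})$. Given $c_j$, it has mean zero and lies in an interval of length $H$. Telescoping gives
$$\sum_{t=1}^T\Big(V_i(c_t)-\sum_{j=t}^T\gamma^{j-t}r_{i,j}\Big)\le\sum_{j=1}^T\frac{1-\gamma^j}{1-\gamma}Y_j+H^2 .$$
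By the Azuma–Hoeffding inequality, the sum on the right exceeds $H^2\sqrt{T\ln(m/\delta)/2}$ with probability at most $\delta/m$. When the sample complexity bound holds, $\sum_{t\le T}\mathrm{gap}_t\le\epsilon T+HN$. Adding the two estimates proves the claim. ∎

## 5. Nested Interval Estimation

### 5.1. Overview

NIE follows long plans built by backward induction. On each step it abandons the current plan with a small probability. This barely changes anyone's incentives, and it makes the end of a plan very unlikely to be reached.

A plan covers only some of the states. When play leaves them, the players use the step to work on a larger plan. We show that polynomially many such steps are used, however rare the states involved may be.

Any fixed plan length is still exhausted infinitely often. Longer plans require new experience, and gathering it in the same way would cause new mistakes. NIE therefore runs an infinite sequence of *levels*, with longer plans at higher levels. When play leaves a plan of level $k$, it almost always passes to a plan of level $k-1$. The upper plan was built with this very continuation in mind, so the passage does not disturb the equilibrium. Only departures from level 1 have nothing to fall back on.

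Several ingredients are borrowed. Playing the iterates of value iteration in reverse appears in Kearns et al. (2000) and Zinkevich et al. (2005). Running bandit algorithms at a state and replaying their rounds with a shared index comes from V-learning. Using stored policies to revisit states while rebuilding a plan is due to Daskalakis et al. (2023). Treating each state as a starting state follows Kearns and Singh (2002), and the effect of an uncertain ending is familiar from repeated games. The parts we believe to be new are the nesting of levels and the use of departures, rather than elapsed time, to pace learning.

### 5.2. Records, Plans and Modules

NIE takes accuracies $1\ge\epsilon_1\ge\epsilon_2\ge\dots>0$, confidence parameters $\lambda_k\ge\ln(4A)$, and integer durations $T_k\ge2^k$. It sets
$$\eta_k=\frac{\epsilon_k}{12H^2},\qquad n_k=\Big\lceil\frac{81A^2\lambda_k}{\eta_k^2}\Big\rceil,\qquad L_k=\Big\lceil\frac{\lambda_k}{\eta_k}\Big\rceil+1,$$
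together with $\rho_1=1$ and $\rho_k=2^{-k}\eta_k$ for $k\ge2$. Level 1 is the *top level* for the first $T_1$ steps, level 2 for the next $T_2$ steps, and so on.

A *record* of level $k$ at a state consists of joint actions $a^1,\dots,a^{n_k}$ and a value $v_i\in[0,H]$ for each player. Player $i$ stores only its own actions and its own value. To *replay* the record, the players draw $j$ uniformly with public coins and play $a^j$. We also use a null record $\bot$, with $v_i(\bot)=H$.

A *plan* of level $k$ has a domain $K\subseteq\mathcal S$. It contains one record for each state $x\in K$ and each *layer* $d\in\{1,\dots,L_k\}$.

For every level $k$ and state $s$ there is a *module* $(k,s)$. At any time it *offers* one finished plan of level $k$. Initially it offers the plan with empty domain.

Let $F_0(x)=\bot$. If $x$ is in the domain of the plan offered by module $(k,x)$, let $F_k(x)$ be that plan's record at $x$ in layer $L_k$. Otherwise let $F_k(x)=F_{k-1}(x)$. For a plan $\Pi$ of level $k$ with domain $K$, define
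$$\Pi(x,d)=\begin{cases}\text{its record at }x\text{ in layer }d,&d\ge1,\ x\in K,\\ F_{k-1}(x),&d\ge1,\ x\notin K,\\ \bot,&d=0.\end{cases}$$

### 5.3. One Timestep

An *episode* of module $(k,s)$ starts in state $s$, with the offered plan and a counter $d=L_k$. At most one episode runs at a time. Episodes are internal to the algorithm, and the game is never reset. Timestep $t$ proceeds as follows, using public coins.

1. If no episode is running, start one of module $(k,s_t)$, where $k$ is the top level.
2. Let $k$ be the level of the running episode. If $s_t$ is in the domain of its plan, go to rule 3. If not, the episode ends with an *exit*, and one of two things happens.
   - With probability $\rho_k$, the exit is a *hit*. The episode's module handles the timestep (Section 5.4), all modules of levels above $k$ return to their initial condition, and the timestep is over.
   - Otherwise, start an episode of module $(k-1,s_t)$ and repeat rule 2.
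3. With probability $\eta_k$, end the episode and take fixed default actions. The timestep is then over.
4. Otherwise, replay the plan's record at $s_t$ in layer $d$ and decrease $d$ by one. End the episode if $d=0$.

Let $\Pi$ and $d$ be the plan and counter in force just after rule 1. We call $R_t=\Pi(s_t,d)$ the *designated record*. It is determined by $c_t$.

If $R_t$ has level $k$, it is replayed unless there is a hit at a higher level or rule 3 ends the episode. The probability that it is not replayed is therefore at most
$$\eta_k+\sum_{j>k}\rho_j\le2\eta_k. \tag{1}$$
If $R_t=\bot$, the step is a hit of level 1 with probability at least $1-\sum_{j\ge2}\rho_j\ge1/2$.

The hits of levels below $k$ divide time into *lives* of level $k$. A module changes only at its own hits or when it is reinitialized. Hence **$F_{k-1}$ is constant throughout each life of level $k$.**

### 5.4. Handling a Hit

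We omit the subscript $k$ here. A module keeps a count for each state, a set $K$ of known states, and a list $\mathcal L$ of plans, with repetitions. The counts start at zero, and $K$ and $\mathcal L$ start empty. The module alternates between two modes, beginning with the first.

*Survey mode.* The module offers its newest plan, whose domain is $K$. On a hit at state $x$, the players take default actions, the offered plan is appended to $\mathcal L$, and the count of $x$ increases by one. If the count reaches $n$, then $x$ joins $K$ and the module enters build mode.

*Build mode.* The module constructs a new plan with domain $K$, finishing layers $1,2,\dots,L$ in that order. At the start of each layer, a cursor is placed at the head of $\mathcal L$. The module offers the plan under the cursor, and it advances the cursor cyclically after each hit. A hit at a state $x\in K$ whose record in the current layer is unfinished is used as a *practice round* for that record. On other hits the players take default actions. When the new plan is finished, the module returns to survey mode.

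### 5.5. Practice Rounds and Upper Confidence Limits

Consider the record at $x$ in layer $d$ of a plan $\Pi$ under construction. If a practice round gives player $i$ reward $r_i$ and leads to state $x'$, its payoff is
$$g_i=r_i+\gamma\,v_i\big(\Pi(x',d-1)\big)\in[0,H].$$
Layer $d-1$ and $F_{k-1}$ are already fixed, so all rounds are plays of the same one-shot game. Let $u_i(a)$ be the mean of $g_i$ under the joint action $a$.

Each player privately runs the swap-regret algorithm of Blum and Mansour (2007) with the loss estimates of Neu (2015). Let $\xi=\sqrt{\lambda/n}$. In round $j$, the player forms one distribution for each of its actions $b$:
$$q_j^b(b')\propto\exp\Big(-\xi\sum_{l<j}p_l(b)\hat\ell_l(b')\Big).$$
It draws its action $a_i^j$ from the distribution $p_j$ that solves $p_j=\sum_bp_j(b)q_j^b$. It then sets
$$\ell_j=1-g_i/H,\qquad \hat\ell_j(b)=\frac{\ell_j\,\mathbf 1\{a_i^j=b\}}{p_j(b)+\xi}.$$

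After $n$ rounds the record is finished. Its joint actions are those that were played. If $\hat g_i$ is player $i$'s average payoff over the rounds, its value is the upper confidence limit
$$v_i=\min\{H,\ \hat g_i+3\eta H\}.$$

All episodes, counts, domains and cursors depend only on the states and the public coins. The players therefore stay synchronized without communicating.

By time $t$, at most $\log_2(t+1)$ levels have been used. Counting real arithmetic, elementary functions and random draws as unit operations, a timestep costs each player time polynomial in $S$, $A$ and $\log t$.

## 6. Basic Properties of NIE

We use a standard concentration bound. Whenever a sequence is indexed by events that may stop occurring, we pad it with zeros.

**Lemma 1** *Let $X_1,X_2,\ldots\in[0,1]$ be adapted to a filtration $(\mathcal F_j)$, let $\mu_j=\mathbb E[X_j\mid\mathcal F_{j-1}]$, and let $\theta,z>0$. Each of the following holds with probability at least $1-e^{-z}$, simultaneously for all $l$:*

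*(a) $\sum_{j\le l}\mu_j\le(1+\theta)\big(\sum_{j\le l}X_j+z/\theta\big)$;*

*(b) $\sum_{j\le l}X_j\le2\sum_{j\le l}\mu_j+z$.*

**Proof:** By convexity, $\exp\big(w\sum X_j-(e^w-1)\sum\mu_j\big)$ is a supermartingale for every real $w$. Apply Ville's maximal inequality with $w=-\theta$ and with $w=1$, and use $1-e^{-\theta}\ge\theta/(1+\theta)$. ∎

Call a finished record *accurate* if, for every player $i$ and every map $\phi$ from its actions to its actions,
$$\frac1n\sum_{j=1}^nu_i\big(\phi(a_i^j),a_{-i}^j\big)\le\hat g_i+\eta H, \tag{2}$$
$$\frac1n\sum_{j=1}^nu_i(a^j)\ge\hat g_i-\eta H. \tag{3}$$
Bounds like the next one appear in the analysis of V-learning. We include a proof of the form we need.

**Lemma 2** *Given the history before its first practice round, a record is finished and inaccurate with probability at most $me^{-\lambda}$.*

**Proof:** Fix a player $i$. Let $\bar\ell_j(b)=1-u_i(b,a^j_{-i})/H$, and let $\phi p_j$ be the image of $p_j$ under $\phi$.

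For nonnegative loss vectors $f_j$, exponential weights with rate $\xi$ has regret at most $(\ln A)/\xi+\frac\xi2\sum_j\langle q_j,f_j^2\rangle$. Apply this to $q^b$, with $f_j=p_j(b)\hat\ell_j$ and comparator $\phi(b)$, and sum over $b$. We have
$$\sum_bp_j(b)^2\langle q_j^b,\hat\ell_j^{\,2}\rangle\le\langle p_j,\hat\ell_j^{\,2}\rangle\le\langle\mathbf 1,\hat\ell_j\rangle,\qquad \ell_j=\langle p_j,\hat\ell_j\rangle+\xi\langle\mathbf 1,\hat\ell_j\rangle .$$
It follows that
$$\sum_j\ell_j\le\sum_j\langle\phi p_j,\hat\ell_j\rangle+\frac{A\ln A}{\xi}+\frac{3\xi}{2}\sum_j\langle\mathbf 1,\hat\ell_j\rangle. \tag{4}$$

Let $\alpha_j$ be a vector with entries in $[0,1]$ that is determined before round $j$. Put $w=\xi\alpha_j(a_i^j)\ell_j/p_j(a_i^j)$. Then
$$\xi\langle\alpha_j,\hat\ell_j\rangle\le \frac{w}{1+w}\le\ln(1+w).$$
Given the past and $a^j_{-i}$, the mean of $w$ is $\xi\langle\alpha_j,\bar\ell_j\rangle$. So $\exp\big(\xi\sum_j\langle\alpha_j,\hat\ell_j-\bar\ell_j\rangle\big)$ is a supermartingale, and with probability at least $1-e^{-z}$,
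$$\sum_j\langle\alpha_j,\hat\ell_j\rangle\le\sum_j\langle\alpha_j,\bar\ell_j\rangle+z/\xi .$$
Take $z=2A\lambda$, and use this bound for $\alpha_j=\mathbf 1$ and for each choice $\alpha_j=\phi p_j$.

By Azuma–Hoeffding, each of the sums
$$\sum_j\big(\langle\phi p_j,\bar\ell_j\rangle-\bar\ell_j(\phi(a_i^j))\big)\qquad\text{and}\qquad\sum_j\big(\bar\ell_j(a_i^j)-\ell_j\big)$$
is at most $\sqrt{nA\lambda}$, except with probability $e^{-z}$. The bound on the second sum gives (3). Substituting the other bounds into (4) gives
$$\sum_j\big(\ell_j-\bar\ell_j(\phi(a_i^j))\big)\le\frac{3A\lambda}{\xi}+\frac{3\xi An}{2}+3A\lambda+\sqrt{nA\lambda}\le9A\sqrt{n\lambda}\le\eta n,$$
which is (2). Since $\lambda\ge\ln(4A)$, the total failure probability for this player is at most $(2A^A+2)e^{-2A\lambda}\le e^{-\lambda}$. ∎

The next lemma bounds the number of hits in a life, even if the life lasts forever. Let
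$$M_k=6S^3L_kn_k .$$
Call a life of level $k$ *good* if it contains at most $M_k$ hits of level $k$ and all level-$k$ records finished in it are accurate.

**Lemma 3** *Given the history at its start, a life of level $k$ is good with probability at least $1-mM_ke^{-\lambda_k}$.*

**Proof:** Fix a module $(k,s)$. Each of its episodes starts at $s$ and is driven only by its plan, fresh coins, and the transitions of the game. Hence, given the past and given that an episode with plan $\Pi$ ends in a hit, the state of the hit has a distribution $h_\Pi$ that depends only on $\Pi$.

Fix a state $x$, and let $X_e$ indicate that the module's $e$th episode ends in a hit at $x$. Use the filtration that reveals the history at the start of an episode, then whether it ends in a hit, and then the rest of it. The conditional mean of $X_e$ is $h_\Pi(x)$ if the episode ends in a hit, and zero otherwise.

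Apply Lemma 1(b), with $z=\lambda$, to the episodes in survey mode. Each survey hit puts its plan on $\mathcal L$, and a known state has received $n$ survey hits. So, except with probability $e^{-\lambda}$, whenever $x\in K$ we have
$$\sum_{\Pi\in\mathcal L}h_\Pi(x)\ge(n-\lambda)/2 .$$

Now fix one layer of one build, and apply Lemma 1(a) to its episodes, with $\theta=1$ and $z=\lambda$. If the layer receives $5|\mathcal L|$ hits, the cursor has made five full passes. The conditional means for $x\in K$ then sum to at least $5(n-\lambda)/2$. Except with probability $e^{-\lambda}$, the number of hits at $x$ is at least
$$5(n-\lambda)/4-\lambda\ge n,$$
where we used $n\ge9\lambda$. If this holds for all $x\in K$, the layer is finished within $5|\mathcal L|$ hits.

No count exceeds $n$, so $|\mathcal L|\le Sn$. There are at most $S$ builds. The module thus has at most $Sn+SL\cdot5Sn\le6S^2Ln$ hits, and it constructs at most $S^2L$ records. By Lemma 2, the total failure probability for the module is at most $(S+S^2L+mS^2L)e^{-\lambda}$. Summing over the $S$ modules proves the claim. ∎

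The following lemma plays the roles that optimism and the induced inequality play in the analysis of MBIE. Set $e_t=H$ if $R_t=\bot$ or $R_t$ lies in layer 1. Otherwise set $e_t=6\eta_kH=\epsilon_k/(2H)$, where $k$ is the level of $R_t$.

**Lemma 4** *Suppose all finished records held at history $c_t$ are accurate. Then for every player $i$,*
$$V_i^*(c_t)\le v_i(R_t)\le V_i(c_t)+\mathbb E_t\sum_{j\ge0}\gamma^je_{t+j}.$$
*In a turn-based game, this remains true if the deviator sees the current public coins.*

**Proof:** Order records by level and then by layer, with $\bot$ first. We use induction on $R_t$ in this order, over all histories, including those reached by deviations. Both inequalities are immediate for $R_t=\bot$.

Let $R_t$ lie in layer $d$ of a plan $\Pi$. A replay changes no module, whatever actions are actually taken. So if $R_t$ is replayed and $d\ge2$, the hypothesis of the lemma holds at $c_{t+1}$, and $R_{t+1}=\Pi(s_{t+1},d-1)$. This record comes earlier in the order. Because $F_{k-1}$ is constant during a life, it is also the record whose value was used for that next state in the practice payoffs of $R_t$.

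*First inequality.* Given $c_t$ and its own randomness, the deviator applies some map $\phi$ to its proposed action. If $R_t$ is replayed, the deviator's value from $c_{t+1}$ is at most $v_i(\Pi(s_{t+1},d-1))$. This holds by induction if $d\ge2$, and because $v_i(\bot)=H$ if $d=1$.

The replay index is uniform, so by (2) the deviator's expected return given a replay is at most $\hat g_i+\eta H$. By (1), the other outcomes add at most $2\eta H$. No return exceeds $H$, and hence $V_i^*(c_t)\le v_i(R_t)$.

In a turn-based game, either player $i$ has no choice at $s_t$, or $a^j_{-i}$ does not depend on $j$. In the second case, (2) with constant maps bounds the mean payoff of every action by $\hat g_i+\eta H$. Seeing the coins therefore leaves the bound intact.

*Second inequality.* Let $\Delta_t=v_i(R_t)-V_i(c_t)$. If $d=1$, then $\Delta_t\le H=e_t$. Otherwise let $I$ indicate that $R_t$ is replayed. Rewards are nonnegative, so (1) and (3) give
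$$V_i(c_t)\ge\mathbb E_t[I]\cdot\frac1n\sum_ju_i(a^j)-\gamma\,\mathbb E_t[I\Delta_{t+1}]\ge\hat g_i-3\eta H-\gamma\,\mathbb E_t[I\Delta_{t+1}].$$
Thus $\Delta_t\le e_t+\gamma\,\mathbb E_t[I\Delta_{t+1}]$. Apply the induction hypothesis on the event $I=1$, and then drop the indicator, since every $e_{t+j}$ is nonnegative. ∎

The lemma assumes nothing about records finished after time $t$. This is why it covers a deviator that corrupts the other players' practice rounds.

## 7. Sample Complexity of NIE

By Lemma 4, the gap is small unless play is likely soon to reach the null record, the end of a plan, or a level of poor accuracy. We bound the number of such events over the whole run.

The argument passes through the levels in both directions. Going up, few hits below level $k$ mean few lives of level $k$, and hence few hits there. Going down, few hits at level $k+1$ mean few exits from it, and hence few episodes of level $k$. The plans of level $k$ are long enough to outlast all of these episodes.

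Define $Z_0=1$ and
$$Z_k=\prod_{j\le k}(1+M_j),\qquad J_k=T_k+\frac{2(Z_{k+1}+\lambda_k)}{\rho_{k+1}}.$$
Call the parameters *admissible* for $\delta$ if
$$\lambda_k\ge\ln\big(3m2^kJ_k/\delta\big)\quad\text{for all }k\ge1. \tag{5}$$

**Lemma 5** *With probability at least $1-\sum_k(mZ_k+J_k+1)e^{-\lambda_k}$, all of the following hold:*

*(a) every record that is ever finished is accurate;*

*(b) there are at most $M_1$ hits of level 1;*

*(c) for every $k$, there are at most $J_k$ episodes of level $k$;*

*(d) no designated record lies in layer 1.*

**Proof:** By Lemma 3, the first $Z_{k-1}$ lives of level $k$ are all good, except with probability $mZ_{k-1}M_ke^{-\lambda_k}\le mZ_ke^{-\lambda_k}$. Assume this for every $k$.

We claim that there are at most $Z_k-1$ hits of levels up to $k$. This is clear for $k=0$. If it holds for $k-1$, then level $k$ has at most $Z_{k-1}$ lives. All of them are good, so the number of hits of levels up to $k$ is at most
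$$Z_{k-1}-1+Z_{k-1}M_k=Z_k-1.$$
This proves the claim, and with it (a) and (b).

Each exit of level $k+1$ is a hit with conditional probability $\rho_{k+1}$. By Lemma 1(a) with $\theta=1$, except with probability $e^{-\lambda_k}$, there are at most $2(Z_{k+1}+\lambda_k)/\rho_{k+1}$ such exits. An episode of level $k$ starts either at one of these exits or by rule 1 on one of the $T_k$ steps when $k$ is the top level. This proves (c).

A record of level $k$ in layer 1 can be designated only after its episode has survived rule 3 on $L_k-1$ steps. For each episode, this has conditional probability at most $(1-\eta_k)^{L_k-1}\le e^{-\lambda_k}$. A union bound over the first $\lfloor J_k\rfloor$ episodes of each level proves (d). ∎

**Lemma 6** *Suppose the parameters are admissible for $\delta$. Let*
$$G_k=M_1+\sum_{j<k}J_jL_j,\qquad N_k=\frac{20H^2}{\epsilon_k}\big(G_k+H^2\lambda_k\big).$$
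*With probability at least $1-\delta$, for every $k$, at most $N_k$ timesteps have $\mathrm{gap}_t>\epsilon_k$.*

**Proof:** We use the event of Lemma 5, and for each $k$ we apply Lemma 1(a) twice more with $z=\lambda_k$. Since $J_k\ge Z_k\ge3$, condition (5) bounds the total failure probability by
$$\sum_k(mZ_k+J_k+3)e^{-\lambda_k}\le\sum_k3mJ_ke^{-\lambda_k}\le\delta .$$

Fix $k$. Let $y_t=1$ if $R_t$ is null, has level below $k$, or lies in layer 1, and let $y_t=0$ otherwise. By Lemma 5(d), the third case never occurs.

In the first two cases, with conditional probability at least $1/2$, step $t$ is a hit of level 1 or a replay at a level below $k$. By Lemma 5(b) and (c), at most $G_k$ steps are of these kinds. Lemma 1(a) with $\theta=1$ therefore gives
$$\sum_ty_t\le4(G_k+\lambda_k).$$

Let $\psi_t=\mathbb E_t\sum_{j\ge0}\gamma^jy_{t+j}\in[0,H]$. The accuracies are nonincreasing, so $e_t\le\epsilon_k/(2H)+Hy_t$ on every history. Lemmas 4 and 5(a) give
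$$\mathrm{gap}_t\le\epsilon_k/2+H\psi_t. \tag{6}$$

It remains to bound $\Psi_l=\sum_{t\le l}\psi_t$. We have $\psi_t=y_t+\gamma\,\mathbb E_t\psi_{t+1}$. Apply Lemma 1(a) to $X_t=\psi_{t+1}/H$ with $\theta=1/(5H)$. Since $\gamma(1+\theta)\le1-4\theta$, we obtain
$$\Psi_l\le\sum_ty_t+(1-4\theta)\big(\Psi_l+\psi_{l+1}+5H^2\lambda_k\big).$$
This shows that $\Psi_l$ is bounded, so $\psi_{l+1}\to0$ and
$$\sum_t\psi_t\le\frac{5H}{4}\big(4G_k+4\lambda_k+(5H^2-4H)\lambda_k\big)\le10H\big(G_k+H^2\lambda_k\big).$$
By (6), a step with $\mathrm{gap}_t>\epsilon_k$ has $\psi_t>\epsilon_k/(2H)$. There are at most $N_k$ such steps. ∎

We can now state the main result.

**Proposition 2** *Let $\epsilon,\delta\in(0,1)$ and $\Xi=3mSAH/(\epsilon\delta)$. Suppose all players run NIE with public coins and*
$$\epsilon_k=\epsilon,\qquad\lambda_k=Ck^2\ln\Xi,\qquad T_k=2^k,$$
*where $C$ is a sufficiently large absolute constant. Then in every game of Section 2, from every initial state, with probability at least $1-\delta$, we have $\mathrm{gap}_t\le\epsilon$ for all but*
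$$O\!\left(\frac{S^3A^2\ln^2\Xi}{\epsilon^4(1-\gamma)^8}\right)$$
*timesteps of the infinite run. On step $t$, each player's time and memory are polynomial in $S$, $A$, $H$, $1/\epsilon$, $\ln(m/\delta)$ and $\ln t$.*

**Proof:** We first check (5), with all implied constants independent of $C$. We have
$$M_j=O\big(S^3A^2H^6\lambda_j^2/\epsilon^3\big),$$
so $\ln(1+M_j)=O(\ln\Xi+\ln C+\ln j)$. Hence $\ln Z_{k+1}=O(k^2(\ln\Xi+\ln C))$. The logarithms of $T_k$, $\lambda_k$, $1/\rho_{k+1}$ and $3m2^k/\delta$ obey the same bound. The right side of (5) is therefore $O(k^2(\ln\Xi+\ln C))$. Since $\ln\Xi\ge1$, this is at most $Ck^2\ln\Xi$ for large $C$.

Now apply Lemma 6 with $k=1$. Here $G_1=M_1$, so $N_1=O(H^2M_1/\epsilon)$, which is the stated bound.

The running time was bounded in Section 5.5. A player stores $O(M_k)$ numbers for level $k$, and only levels $k\le\log_2(t+1)$ are in use. ∎

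If the accuracy improves from level to level, one run meets every accuracy. This is the analogue for games of the uniform-PAC property of Dann et al. (2017).

**Proposition 3** *Let $\delta\in(0,1)$ and $B=3SAH\ln(3m/\delta)$. Suppose all players run NIE with public coins and*
$$\epsilon_k=B^{-2^k},\qquad\lambda_k=C2^k\ln(Bm/\delta),\qquad T_k=\lceil1/\epsilon_k\rceil,$$
*where $C$ is a sufficiently large absolute constant. There is an absolute constant $c$ such that, in every game of Section 2, the following holds with probability at least $1-\delta$. For all $\epsilon\in(0,1]$ simultaneously, at most $(B/\epsilon)^c$ timesteps have $\mathrm{gap}_t>\epsilon$. In particular, $\mathrm{gap}_t\to0$.*

**Proof:** Each of $S$, $A$, $H$, $2^j$ and $\ln(Bm/\delta)$ is at most $1/\epsilon_j$. So each of $1+M_j$, $L_j$, $T_j$, $\lambda_j$ and $1/\rho_j$ is at most $C^2\epsilon_j^{-c_1}$, for an absolute constant $c_1$ independent of $C$. Also $\prod_{j\le k+1}\epsilon_j^{-1}\le\epsilon_k^{-4}$. Hence
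$$\ln J_k=O(2^k\ln B+k\ln C),$$
and (5) holds for large $C$. With $C$ fixed, the same estimates give $N_k\le\epsilon_k^{-c_2}$ for an absolute constant $c_2$.

Given $\epsilon$, take the least $k$ with $\epsilon_k\le\epsilon$. Either $k=1$ and $1/\epsilon_k=B^2$, or $\epsilon_k=\epsilon_{k-1}^2>\epsilon^2$. In both cases $1/\epsilon_k\le(B/\epsilon)^2$, and Lemma 6 gives the result with $c=2c_2$. ∎

Both propositions have three further consequences.

- By Proposition 1, with high probability every player has average loss at most $2\epsilon$ on a run of polynomial length.
- By the last sentence of Lemma 4, in turn-based games the bounds hold for Nash equilibrium of the game with public coins.
- Players who follow fixed stationary policies, independently of the public coins, can be absorbed into the game. The bounds then hold for those who run NIE. In particular, a lone NIE player is near-optimal against stationary opponents on all but polynomially many steps. Together with the self-play guarantee, this gives PAC analogues of the rationality and convergence requirements of Bowling and Veloso (2002), with a vanishing gap in place of convergence to a stationary policy.

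## 8. Conclusion

The guarantee that Strehl and Littman proved for one agent has a counterpart in every finite discounted stochastic game. Players who share only random coins can be in approximate correlated equilibrium on all but polynomially many steps of a single run, at polynomial cost per step. The hardness of stationary equilibria does not prevent this, because sample complexity and average loss never require the learner to become stationary.

We do not claim that the exponents are tight, and much better ones are known for one player (Lattimore & Hutter, 2012). The guarantee concerns the histories that actually occur, so it is weaker than subgame perfection, and it says nothing about which equilibrium is played. It remains open whether the sample complexity can be made linear in $S$, and whether turn-based games need public coins at all.

## References

Blum, A., & Mansour, Y. (2007). From external to internal regret. *JMLR*.

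Bowling, M., & Veloso, M. (2002). Multiagent learning using a variable learning rate. *Artificial Intelligence*.

Brafman, R. I., & Tennenholtz, M. (2002). R-MAX: A general polynomial time algorithm for near-optimal reinforcement learning. *JMLR*.

Brafman, R. I., & Tennenholtz, M. (2004). Efficient learning equilibrium. *Artificial Intelligence*.

Dann, C., Lattimore, T., & Brunskill, E. (2017). Unifying PAC and regret. *NeurIPS*.

Daskalakis, C., Golowich, N., & Zhang, K. (2023). The complexity of Markov equilibrium in stochastic games. *COLT*.

Erez, L., Lancewicki, T., Sherman, U., Koren, T., & Mansour, Y. (2023). Regret minimization and convergence to equilibria in general-sum Markov games. *ICML*.

Etesami, S. R. (2026). Fully online decentralized learning in stochastic games with unknown independent chains. arXiv:2610.01181.

Hu, J., & Wellman, M. P. (2003). Nash Q-learning for general-sum stochastic games. *JMLR*.

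Jin, C., Liu, Q., Wang, Y., & Yu, T. (2021). V-learning: A simple, efficient, decentralized algorithm for multiagent RL. arXiv:2110.14555.

Jin, Y., Muthukumar, V., & Sidford, A. (2023). The complexity of infinite-horizon general-sum stochastic games. *ITCS*.

Kakade, S. M. (2003). *On the sample complexity of reinforcement learning*. PhD thesis, University College London.

Kearns, M., Mansour, Y., & Singh, S. (2000). Fast planning in stochastic games. *UAI*.

Kearns, M., & Singh, S. (2002). Near-optimal reinforcement learning in polynomial time. *Machine Learning*.

Lattimore, T., & Hutter, M. (2012). PAC bounds for discounted MDPs. *ALT*.

Littman, M. L. (1994). Markov games as a framework for multi-agent reinforcement learning. *ICML*.

Neu, G. (2015). Explore no more: Improved high-probability regret bounds for non-stochastic bandits. *NeurIPS*.

Ozdaglar, A., Sayin, M. O., & Zhang, K. (2021). Independent learning in stochastic games. arXiv:2111.11743.

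Rubinstein, A. (2016). Settling the complexity of computing approximate two-player Nash equilibria. *FOCS*.

Song, Z., Mei, S., & Bai, Y. (2022). When can we learn general-sum Markov games with a large number of players sample-efficiently? *ICLR*.

Strehl, A. L., & Littman, M. L. (2005). A theoretical analysis of model-based interval estimation. *ICML*.

Yongacoglu, B., Arslan, G., & Yüksel, S. (2021). Satisficing paths and independent multi-agent reinforcement learning in stochastic games. arXiv:2110.04638.

Zehfroosh, A., & Tanner, H. G. (2023). PAC reinforcement learning algorithm for general-sum Markov games. *IEEE Transactions on Automatic Control*.

Zinkevich, M., Greenwald, A., & Littman, M. L. (2005). Cyclic equilibria in Markov games. *NeurIPS*.
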